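\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\indeg}{indeg}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\dT}{d_{\mathrm{Trop}}}

\title{Geodesic Systems: Exact Distances on the Whole\\ Tropical Jacobian from $g-1$ Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tropical Jacobian of a metric graph of genus $g$ is a flat $g$-dimensional torus whose distance function is a closest vector problem. Zhang et al.\ (2026) solved this problem for the images of two points of the graph: the squared distance is the length of a geodesic minus an effective resistance. Those targets fill a set of dimension at most two. We extend the identity to every target. For $g\ge2$, the squared distance between any two points of the Jacobian is the total length of at most $g-1$ non-overlapping geodesics minus the resistance energy of their endpoints, and the lift of these geodesics solves the closest vector problem. The bound $g-1$ is optimal in every genus. More precisely, the number of geodesics that a graph of genus $g$ requires takes exactly the integer values from $\lceil g/2\rceil$ to $g-1$. Even if overlaps are allowed, $g-O(\sqrt g)$ geodesics can be necessary. With $g$ geodesics the formula is explicit: they can be taken to end on the cut locus of any chosen base point.
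\end{abstract}

\section{Introduction}

A metric graph $\Gamma$ of genus $g$ determines a flat torus $\Jac(\Gamma)$ of dimension $g$ and an Abel--Jacobi map $\Phi:\Gamma\to\Jac(\Gamma)$ \citep{MZ,BF}. To evaluate the distance $\dT$ on this torus one must find the integral cycle nearest to a given real cycle, which is a closest vector problem (CVP). \citet{CM} proposed $\dT$ as a tool for the analysis of graph data and computed it with lattice solvers.

\citet{Zhang} showed that for two points $x,y$ of the graph one geodesic solves the problem. Their main theorem is the identity
\begin{equation}\label{eq:source}
\dT\big(\Phi(x),\Phi(y)\big)^2=d_\Gamma(x,y)-M_{AG}(x,y),
\end{equation}
where $d_\Gamma$ is the path metric and $M_{AG}$ is the effective resistance, which they call the Arakelov--Green distance. The differences $\Phi(y)-\Phi(x)$ form a set of dimension at most two, so for $g\ge3$ the identity misses almost every target. It is natural to try several pairs of points and to replace $d_\Gamma$ by the cost of an optimal matching. For arbitrary pairs this gives a wrong answer, which can even be negative (Section~\ref{sec:example}).

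We prove that the pairs can always be chosen so that the answer is right, and we determine how many are needed. By Theorem~\ref{thm:main}, if $g\ge2$, then for \emph{all} $\alpha,\beta\in\Jac(\Gamma)$ there are $k\le g-1$ pairs $(x_i,y_i)$ with $\beta-\alpha=\sum_i(\Phi(y_i)-\Phi(x_i))$ and
\begin{equation}\label{eq:main}
\dT(\alpha,\beta)^2=\sum_{i=1}^k d_\Gamma(x_i,y_i)-\sum_{i,j}M_{AG}(x_i,y_j)+\sum_{i<j}\big(M_{AG}(x_i,x_j)+M_{AG}(y_i,y_j)\big).
\end{equation}
For $k=1$ this formula is Eq.~\eqref{eq:source}.

The paper makes three contributions.
\begin{itemize}
\item \textbf{The identity on the whole Jacobian.} We prove Eq.~\eqref{eq:main} and show that every solution of every instance of the CVP comes from at most $g-1$ non-overlapping geodesics. The proof couples two shortest-path problems through a fixed point.
\item \textbf{The optimal number of geodesics.} Counting dimensions suggests that $\lceil g/2\rceil$ geodesics might suffice. We show that the worst case is exactly $g-1$, that all intermediate values occur, and that allowing overlaps lowers the worst case by at most $O(\sqrt g)$.
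\item \textbf{An explicit formula with one more geodesic.} For $k=g$, the points $y_i$ can be fixed once and for all as the cut locus of a base point, and the formula then holds for every break divisor $\sum_ix_i$.
\end{itemize}

\section{Related Work}

\textbf{Distances on tropical Jacobians.} \citet{BF} described the metric along the image of one edge, \citet{CM} proved $\dT^2\le d_\Gamma$ for points of the graph, and \citet{Zhang} obtained Eq.~\eqref{eq:source}. The last of these is the closest earlier result, and our Theorem~\ref{thm:main}(i) is its argument applied to several pairs. \citet{dJS} tiled the Voronoi cell by parallelotopes indexed by spanning trees and computed the \emph{mean} of $\dT^2$ from resistances. Our formulas are pointwise. Their shape, a minimum over matchings corrected by pairwise terms, resembles Fay's determinantal identity for theta functions \citep{Fay}, which we do not use.

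\textbf{Lattices of flows and transport.} The Voronoi cell of the cycle lattice is a projected cube, and the CVP in this lattice is solvable in polynomial time by cycle cancelling \citep{MPSV}. These results do not express the solution through geodesics of $\Gamma$. We use standard tools from network flows: flow decomposition and Kantorovich-type duality \citep{AMO}, and successive shortest paths \citep{EK}. \citet{Yoshizawa} bounds transport costs within divisor classes of finite graphs, using word metrics on the finite Jacobian in place of the polarization.

\textbf{Orientations and break divisors.} Every divisor class of degree $g$ contains a unique break divisor \citep{MZ}, and \citet{ABKS} described these divisors by orientations. \citet{Zharkov} studied the orientation given by the gradient of a distance function, and compared it with a second orientation to represent two-torsion points by systems of paths. Theorem~\ref{thm:main}(ii) rests on these ideas. To our knowledge, the bound $g-1$ and its optimality are new. A similar count occurs in the theorem of \citet{SW} on cutting the same fraction from $n$ measures on a circle by $n-1$ arcs. Their problem has no geodesic constraint, and our proof is different.

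\section{Methodology}

We first define the two quantities that replace $d_\Gamma$ and $M_{AG}$, and then state the results. The proofs are collected in Appendix~\ref{app}, with a guide in Table~\ref{tab:roadmap}.

\subsection{Divisors, Transport Cost and Energy}

Let $\Gamma$ be a compact connected metric graph. Chains on $\Gamma$ carry the inner product $\langle f,f'\rangle=\sum_e\ell_ef_ef'_e$. Let $\pi$ be the orthogonal projection onto the cycle space $H_1(\Gamma;\mathbb R)$, and put $\Lambda=H_1(\Gamma;\mathbb Z)$. Then
\[
\Jac(\Gamma)=H_1(\Gamma;\mathbb R)/\Lambda,\qquad |\xi|=\min_{z\in\xi}\|z\|,\qquad \dT(\alpha,\beta)=|\beta-\alpha| .
\]
Solving the CVP for a target $z$ means finding a shortest vector of the coset $z+\Lambda$. The shortest vectors of all cosets form the \emph{Voronoi cell}.

A divisor of degree zero is a formal sum $D=\sum_{i=1}^k(y_i-x_i)$ of points of $\Gamma$. Its \emph{size} is the least possible $k$, namely $\size(D)=\frac12\sum_p|D(p)|$. Its class is $\Phi(D)=\sum_i\pi[\gamma_i]+\Lambda$, where $[\gamma_i]$ is the chain of any path from $x_i$ to $y_i$. Its \emph{transport cost} and \emph{energy} are
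\[
W(D)=\min_{\sigma}\sum_{i=1}^kd_\Gamma(x_i,y_{\sigma(i)}),\qquad
\En(D)=-\frac12\sum_{p,p'}D(p)D(p')\,M_{AG}(p,p'),
\]
where $\sigma$ ranges over permutations. For $D=y-x$ these are $d_\Gamma(x,y)$ and $M_{AG}(x,y)$.

\begin{definition}[Geodesic system]
Let $D=\sum_{i=1}^k(y_i-x_i)$ with $k=\size(D)$. A \emph{geodesic system} for $D$ consists of geodesics $\gamma_i$ from $x_i$ to $y_{\sigma(i)}$, $1\le i\le k$, such that $\sigma$ attains $W(D)$ and no two of the $\gamma_i$ share a segment of positive length. Its \emph{chain} is $f=\sum_i[\gamma_i]$ and its \emph{lift} is $\pi f$.
\end{definition}

\subsection{Break Divisors and the Cut Locus}

A \emph{break divisor} is a sum $b_1+\dots+b_g$ with one point in each closed edge outside some spanning tree. For $q\in\Gamma$, the \emph{cut divisor} $C_q$ contains each point $p\ne q$ with multiplicity one less than the number of directions from which geodesics starting at $q$ arrive at $p$. It is effective of degree $g$ (Appendix~\ref{app:cut}), and we write $C_q=c_1+\dots+c_g$.

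\subsection{Exact Distance for Every Target}

\begin{theorem}[Geodesic systems solve the CVP; Theorems~\ref{thm:gap}, \ref{thm:cut}, \ref{thm:upper} and~\ref{thm:range}]\label{thm:main}
Let $\Gamma$ be a compact connected metric graph of genus $g\ge2$.
\begin{enumerate}
\item[(i)] \textbf{Criterion.} Every divisor $D$ of degree zero satisfies
\begin{equation}\label{eq:gap}
|\Phi(D)|^2\ \ge\ W(D)-\En(D),
\end{equation}
with equality if and only if $D$ has a geodesic system. In that case the shortest vectors of $\Phi(D)$ are exactly the lifts of the geodesic systems for $D$.
\item[(ii)] \textbf{Closed form.} Fix $q\in\Gamma$. For every break divisor $B=b_1+\dots+b_g$,
\begin{equation}\label{eq:cut}
|\Phi(C_q-B)|^2=\sum_{i=1}^g\big(d_\Gamma(q,c_i)-d_\Gamma(q,b_i)\big)-\En(C_q-B),
\end{equation}
and every point of $\Jac(\Gamma)$ is $\Phi(C_q-B)$ for some such $B$.
\item[(iii)] \textbf{Sufficiency of $g-1$ geodesics.} Every point of $\Jac(\Gamma)$ is the class of a divisor of size at most $g-1$ that has a geodesic system. Hence
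\[
\dT(\alpha,\beta)^2=\max\big\{W(D)-\En(D):\ \Phi(D)=\beta-\alpha,\ \size(D)\le g-1\big\}.
\]
\item[(iv)] \textbf{Optimality.} Let $\kappa(\Gamma)$ be the least integer that can replace $g-1$ in \textup{(iii)}. As $\Gamma$ ranges over the graphs of genus $g$, the values of $\kappa(\Gamma)$ are exactly the integers $k$ with $g/2\le k\le g-1$.
\end{enumerate}
\end{theorem}

Expanding $\En(D)$ in (iii) gives Eq.~\eqref{eq:main}. A single geodesic is always a geodesic system, so (i) contains Eq.~\eqref{eq:source} together with the description of its closest lifts. By (i) and (iii), the Voronoi cell is precisely the set of lifts of geodesic systems with at most $g-1$ members.

One could ask for less, namely that a shortest vector be a sum of lifts of geodesics with no condition on overlaps or matchings. The worst case remains asymptotically the same.

\begin{proposition}[Overlapping geodesics; Appendix~\ref{app:lower}]\label{prop:overlap}
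For every $g\ge2$ there are a graph of genus $g$ and a point $z$ of its Voronoi cell such that any expression $z=\sum_{i=1}^k\pi[\gamma_i]$ with geodesics $\gamma_i$ has $k>g-2\sqrt{2g}-1$.
\end{proposition}

On a model with $m$ edges, the divisor $B$ in (ii) can be found from a target cycle by at most $m/2+2$ single-source shortest-path computations (Corollary~\ref{cor:cost}). The proof of (iii) is an existence proof, and we do not claim an efficient algorithm for it.

\section{A Worked Example}\label{sec:example}

Join two vertices $\rho,v$ by an edge $e_0$ of length $1$ and four edges $e_1,\dots,e_4$ of length $6$, so that $g=4$. This graph has the shape of an augmented neuron of \citet{Zhang}, with one short trunk and four branches that return to the soma $\rho$. Orient all edges from $\rho$ to $v$, and let $e_i(t)$ be the point at arc length $t$ along $e_i$.

Consider the class $\xi=\Phi(2\rho-2v)$. Its shortest vector equals $-\frac45$ on $e_0$ and $\frac15$ on the other edges. Indeed, this vector is the projection of the chain equal to $0$ on $e_0$ and $\frac13$ elsewhere, so Lemma~\ref{lem:cube}(i) applies. Thus $|\xi|^2=\frac85$. Table~\ref{tab:example} evaluates Eq.~\eqref{eq:gap} at three divisors of this class.

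\begin{table}[h]
\caption{Three representatives of a class of squared norm $8/5$.}\label{tab:example}
\centering\small
\begin{tabular}{lcccc}
\toprule
\textbf{Divisor} & \textbf{Size} & $W$ & $\En$ & $W-\En$\\
\midrule
$2\rho-2v$ & $2$ & $2$ & $12/5$ & $-2/5$\\
$e_2(1)+e_3(1)+e_4(1)-e_1(5)-2\rho$ & $3$ & $5$ & $17/5$ & $8/5$\\
$\sum_{i=1}^4\big(e_i(7/2)-e_i(3/2)\big)$ & $4$ & $8$ & $32/5$ & $8/5$\\
\bottomrule
\end{tabular}
\end{table}

The first divisor fails because both of its geodesics use the trunk. The second has a geodesic system with $g-1$ members. The third is $C_\rho-B$ as in Eq.~\eqref{eq:cut}. The argument for Theorem~\ref{thm:range} shows that no divisor of size two in this class gives the correct value.

\section{Conclusion}

The identity ``squared distance equals geodesic length minus resistance'' holds on the entire tropical Jacobian once a geodesic is replaced by a geodesic system. The number of geodesics required in the worst case is exactly $g-1$, and one further geodesic gives an explicit formula. We leave two questions open: whether a system with $g-1$ members can be found in polynomial time, and what the exact worst case is when overlaps are allowed.

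\subsection*{Reproducibility statement}

No result depends on computer calculation. Besides elementary linear algebra and analysis, the proofs use flow decomposition, Schauder's fixed point theorem and one lemma of \citet{ABKS}. Each is stated where it is applied.

\begin{thebibliography}{99}\small
\bibitem[Ahuja et al.(1993)]{AMO} R. K. Ahuja, T. L. Magnanti and J. B. Orlin. \emph{Network Flows}. Prentice Hall, 1993.
\bibitem[An et al.(2014)]{ABKS} Y. An, M. Baker, G. Kuperberg and F. Shokrieh. Canonical representatives for divisor classes on tropical curves and the matrix--tree theorem. \emph{Forum Math. Sigma} 2, e24, 2014. arXiv:1304.4259.
\bibitem[Baker and Faber(2011)]{BF} M. Baker and X. Faber. Metric properties of the tropical Abel--Jacobi map. \emph{J. Algebraic Combin.} 33, 2011.
\bibitem[Cao and Monod(2025)]{CM} Y. Cao and A. Monod. Computing the tropical Abel--Jacobi transform and tropical distances for metric graphs. arXiv:2504.11619, 2025.
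\bibitem[de Jong and Shokrieh(2023)]{dJS} R. de Jong and F. Shokrieh. Tropical moments of tropical Jacobians. \emph{Canad. J. Math.} 75, 2023. arXiv:1810.02639.
\bibitem[Edmonds and Karp(1972)]{EK} J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{J. ACM} 19, 1972.
\bibitem[Fay(1973)]{Fay} J. D. Fay. \emph{Theta Functions on Riemann Surfaces}. Lecture Notes in Mathematics 352, Springer, 1973.
\bibitem[Horton(1987)]{Horton} J. D. Horton. A polynomial-time algorithm to find the shortest cycle basis of a graph. \emph{SIAM J. Comput.} 16, 1987.
\bibitem[McCormick et al.(2021)]{MPSV} S. T. McCormick, B. Peis, R. Scheidweiler and F. Vallentin. A polynomial time algorithm for solving the closest vector problem in zonotopal lattices. \emph{SIAM J. Discrete Math.} 35, 2021. arXiv:2004.07574.
\bibitem[Mikhalkin and Zharkov(2008)]{MZ} G. Mikhalkin and I. Zharkov. Tropical curves, their Jacobians and theta functions. In \emph{Curves and Abelian Varieties}, Contemp. Math. 465, 2008.
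\bibitem[Schauder(1930)]{Schauder} J. Schauder. Der Fixpunktsatz in Funktionalr\"aumen. \emph{Studia Math.} 2, 1930.
\bibitem[Stromquist and Woodall(1985)]{SW} W. Stromquist and D. R. Woodall. Sets on which several measures agree. \emph{J. Math. Anal. Appl.} 108, 1985.
\bibitem[Yoshizawa(2026)]{Yoshizawa} S. Yoshizawa. Topology and information in regularized transport on graphs. arXiv:2611.09968, 2026.
\bibitem[Zhang et al.(2026)]{Zhang} Y. Zhang, W. Xu, X. Zhou, S. Cao and Q. Zhang. CLEARMIND: Closed-form Laplacian embeddings of Arakelov--Green resistance for morphological intrinsic neuronal distances. arXiv:2608.04460, 2026.
\bibitem[Zharkov(2007)]{Zharkov} I. Zharkov. Tropical theta characteristics. arXiv:0712.3205, 2007.
\end{thebibliography}

\appendix
\section{Foundations and Proofs}\label{app}

After fixing notation, we prove the criterion for equality in Eq.~\eqref{eq:gap}. We then build geodesic systems from pairs of orientations, first with $g$ members and then with $g-1$. The lower bounds come last.

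\begin{table}[h]
\caption{Where each statement is proved.}\label{tab:roadmap}
\centering\small
\begin{tabular}{ll}
\toprule
\textbf{Statement} & \textbf{Proof}\\
\midrule
Criterion, Theorem~\ref{thm:main}(i) & Lemmas~\ref{lem:pyth} and~\ref{lem:flows}, Theorem~\ref{thm:gap}\\
Closed form, Theorem~\ref{thm:main}(ii) & Lemmas~\ref{lem:calib}--\ref{lem:cube}, Theorem~\ref{thm:cut}\\
Upper bound, Theorem~\ref{thm:main}(iii) & Lemma~\ref{lem:circuits}, Proposition~\ref{prop:fixed}, Theorem~\ref{thm:upper}\\
Optimality, Theorem~\ref{thm:main}(iv), and Proposition~\ref{prop:overlap} & Section~\ref{app:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Conventions}

A \emph{model} of $\Gamma$ is a finite loopless multigraph $G=(V,E)$ with oriented edges and lengths $\ell_e>0$ whose realization is $\Gamma$. Thus $g=|E|-|V|+1$. A \emph{chain} is an element of $\mathbb R^E$ for some model, and we identify chains that agree after subdivision. Besides the Euclidean norm $\|f\|$, we use
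\[
\|f\|_1=\sum_e\ell_e|f_e|,\qquad \|f\|_\infty=\max_e|f_e| .
\]
The boundary $\partial f(p)$ is the net inflow at $p$, and $\Fl(D)$ is the set of integral chains with boundary $D$. Paths and circuits are simple, and a geodesic is a shortest path.

For a continuous piecewise linear function $u$, always with finitely many pieces, let $du$ be its chain of slopes. Summing over edges gives
\begin{equation}\label{eq:stokes}
\langle du,f\rangle=\sum_pu(p)\,\partial f(p),
\end{equation}
and in particular $\pi(du)=0$. We identify a finite set of points with the divisor that is their sum.

\subsection{The gap between transport cost and energy}

This section follows the argument of \citet{Zhang} for one pair of points.

\begin{lemma}[Thomson's principle]\label{lem:pyth}
Let $D$ have degree zero. The map $\pi$ is a bijection from $\Fl(D)$ onto the coset $\Phi(D)$, and $\|f\|^2=\En(D)+\|\pi f\|^2$ for every $f\in\Fl(D)$.
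\end{lemma}

\begin{proof}
Take a model whose vertices include the support of $D$, and let $L$ be its Laplacian with conductances $1/\ell_e$. Extend $u=L^+D$ linearly over the edges. Then $\partial(du)=Lu=D$. By Eq.~\eqref{eq:stokes}, $\|du\|^2=D^\top L^+D$. This equals $\En(D)$, because $M_{AG}(p,p')=L^+_{pp}+L^+_{p'p'}-2L^+_{pp'}$ and $D$ has degree zero.

For $f\in\Fl(D)$ the chain $f-du$ is a cycle, and $du$ is orthogonal to all cycles. So $\pi f=f-du$, which gives the formula for $\|f\|^2$. It also shows that $\pi$ acts as a translation on $\Fl(D)$, which is a coset of $\Lambda$.
\end{proof}

\begin{lemma}[Integral chains]\label{lem:flows}
We have $W(D)=\min_{f\in\Fl(D)}\|f\|_1$, however $D$ is written as $\sum_i(y_i-x_i)$. Every $f\in\Fl(D)$ satisfies $\|f\|^2\ge W(D)$, and the following are equivalent:
\begin{enumerate}
\item[(a)] $\|f\|^2=W(D)$;
\item[(b)] $\|f\|_\infty\le1$, and $\|f\|_1\le\|f+\lambda\|_1$ for all $\lambda\in\Lambda$;
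\item[(c)] $f$ is the chain of a geodesic system for $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding up geodesics of an optimal matching gives some $f\in\Fl(D)$ with $\|f\|_1\le W(D)$.

Conversely, by flow decomposition \citep[Chapter~3]{AMO}, any $f\in\Fl(D)$ is a sum of oriented circuits and of $\size(D)$ paths $\gamma_i$ that match the negative part of $D$ with its positive part, with no segment traversed in both directions. Points that cancel in the expression for $D$ can be matched with themselves at no cost. Hence
\begin{equation}\label{eq:decomp}
\|f\|_1\ \ge\ \sum_i\ell(\gamma_i)\ \ge\ W(D).
\end{equation}

Since $f$ is integral, $\|f\|^2\ge\|f\|_1$, with equality exactly when $\|f\|_\infty\le1$. This proves the inequality and the equivalence of (a) and (b). If these hold, equality in Eq.~\eqref{eq:decomp} shows that there are no circuits and that the $\gamma_i$ are geodesics of an optimal matching. They share no segment because $\|f\|_\infty\le1$. Finally, (c) gives $\|f\|^2=\sum_i\ell(\gamma_i)=W(D)$.
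\end{proof}

We call an integral chain $f$ \emph{taut} if it satisfies these conditions with $D=\partial f$.

\begin{theorem}[Criterion]\label{thm:gap}
Eq.~\eqref{eq:gap} holds, with equality if and only if $\Fl(D)$ contains a taut chain. In that case $\pi$ maps the taut chains in $\Fl(D)$ bijectively onto the shortest vectors of $\Phi(D)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pyth}, $|\Phi(D)|^2+\En(D)=\min_{f\in\Fl(D)}\|f\|^2$, and the minimizers correspond to the shortest vectors. By Lemma~\ref{lem:flows}, $\|f\|^2\ge W(D)$, with equality exactly for taut $f$.
\end{proof}

\subsection{Orientations and tilted distances}

An \emph{orientation} is a chain $O$ with all values $\pm1$. It may change direction inside an edge of a given model. As in \citet{ABKS}, put
\[
D_O=\sum_{p\in\Gamma}(\indeg_O(p)-1)\,p .
\]
Counting in a model on which $O$ is constant along edges gives $\deg D_O=|E|-|V|=g-1$.

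\begin{lemma}[Two orientations give a taut chain]\label{lem:calib}
Let $O$ and $d\phi$ be orientations, where $\phi$ is piecewise linear. Then $f=\frac12(d\phi-O)$ is taut, and
\[
\partial f=D_{d\phi}-D_O,\qquad \pi f=-\tfrac12\pi O,\qquad W(\partial f)=\sum_p\phi(p)\,\partial f(p).
\]
\end{lemma}

\begin{proof}
The first formula follows from $\partial O(p)=2\indeg_O(p)-\operatorname{val}(p)$, and the second from $\pi(d\phi)=0$. On each segment $f$ equals $0$ or $d\phi$. So $f$ is integral, and Eq.~\eqref{eq:stokes} gives, for every $f'\in\Fl(\partial f)$,
\[
\|f\|^2=\langle d\phi,f\rangle=\sum_p\phi(p)\,\partial f(p)=\langle d\phi,f'\rangle\le\|f'\|_1 .
\]
Thus $\|f\|^2\le W(\partial f)$, and Lemma~\ref{lem:flows} gives equality.
\end{proof}

To control $\pi O$ we tilt the metric. Let $h$ be a chain with $\|h\|_\infty\le\frac12$. Charge $1+2h_e$ per unit length for moving forwards along $e$, and $1-2h_e$ for moving backwards. A walk $\gamma$ then costs
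\[
\ell_h(\gamma)=\ell(\gamma)+2\langle h,[\gamma]\rangle .
\]
Let $d_h(x,y)$ be the least cost of a walk from $x$ to $y$. It is attained by a path. The function $d_h$ need not be symmetric, but it satisfies the triangle inequality and $0\le d_h\le2d_\Gamma$. Hence it is $2$-Lipschitz in each variable.

Call a function $u$ \emph{$h$-eikonal} on a union of edges if it is continuous and piecewise linear there and $du-2h$ takes only the values $\pm1$. This property is preserved by adding constants and by taking finite maxima and minima.

\begin{lemma}[Eikonal functions]\label{lem:eik}
For every $x\in\Gamma$, the functions $d_h(x,\cdot)$ and $-d_h(\cdot,x)$ are $h$-eikonal on $\Gamma$. If $u$ is $h$-eikonal on $\Gamma$, then $O=du-2h$ is an orientation with $-\frac12\pi O=\pi h$, and every path $\gamma$ from $x$ to $y$ with $u(y)-u(x)=\ell_h(\gamma)$ is directed for $O$.
\end{lemma}

\begin{proof}
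Use a model that carries $h$ and has $x$ as a vertex. At arc length $t$ along an edge $e$ from $a$ to $b$, the two functions are
\begin{gather*}
\min\{d_h(x,a)+(1+2h_e)t,\ \ d_h(x,b)+(1-2h_e)(\ell_e-t)\},\\
\max\{-d_h(a,x)-(1-2h_e)t,\ \ -d_h(b,x)-(1+2h_e)(\ell_e-t)\}.
\end{gather*}
All slopes are $2h_e\pm1$. The formula for $\pi O$ follows from $\pi(du)=0$. Finally, $u(y)-u(x)=\langle O+2h,[\gamma]\rangle$. If this equals $\ell_h(\gamma)$, then $\langle O,[\gamma]\rangle=\ell(\gamma)$, so $O$ agrees with $\gamma$ along all of $\gamma$.
\end{proof}

The next lemma is known. It expresses the description of the Voronoi cell as a projected cube \citep[Theorem~2.3]{MPSV}. We include a proof by the successive shortest path method \citep{EK}, which also gives an operation count.

\begin{lemma}[Reduction to a cube]\label{lem:cube}
\leavevmode
\begin{enumerate}
\item[(i)] If $\|h\|_\infty\le\frac12$, then $\pi h$ is a shortest vector of $\pi h+\Lambda$. If $\|h\|_\infty<\frac12$, it is the only one.
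\item[(ii)] Let $z$ be a real cycle on a model with $m$ edges. At most $m/2$ single-source shortest-path computations produce a chain $h$ on that model with $\|h\|_\infty\le\frac12$ and $\pi h\in z+\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\lambda\in\Lambda$,
\[
\|\pi h-\lambda\|^2-\|\pi h\|^2=\|\lambda\|^2-2\langle h,\lambda\rangle\ge(1-2\|h\|_\infty)\|\lambda\|_1 .
\]

(ii) We maintain chains $w,h$ such that $w-z$ is integral, $\pi h=\pi w$ and $\|h\|_\infty\le\frac12$. Initially $w=h$ is obtained by subtracting from each $z_e$ a nearest integer. Then $\partial w$ is an integral divisor of size at most $\sum_e|w_e|\le m/2$.

While $\partial w\neq0$, choose vertices with $\partial w(x)>0>\partial w(y)$ and a $d_h$-shortest path $\gamma$ from $x$ to $y$. Let $u$ agree with $d_h(x,\cdot)$ on the vertices and be linear on the edges. By the triangle inequality, $\|h-\frac12du\|_\infty\le\frac12$. Along $\gamma$, measured in the direction of $\gamma$, the chain $h-\frac12du$ equals $-\frac12$. Replace $w$ by $w+[\gamma]$ and $h$ by $h-\frac12du+[\gamma]$. The three conditions persist, and $\size(\partial w)$ drops by one. At the end $w$ is a cycle, so $\pi h=w\in z+\Lambda$.
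\end{proof}

\subsection{The closed form at the cut locus}\label{app:cut}

An orientation is \emph{$q$-connected} if every point can be reached from $q$ by a directed path. We use the following result of \citet[Lemma~3.3]{ABKS}: for each $q\in\Gamma$, the break divisors are exactly the divisors $q+D_O$ with $O$ a $q$-connected orientation.

Let $\phi=d_\Gamma(q,\cdot)$. By Lemma~\ref{lem:eik} with $h=0$, $d\phi$ is a $q$-connected orientation. Its incoming directions at a point are those from which geodesics from $q$ arrive. Hence $C_q=q+D_{d\phi}$, which is effective of degree $g$.

\begin{theorem}[Closed form]\label{thm:cut}
For every break divisor $B$, the divisor $C_q-B$ has a geodesic system and Eq.~\eqref{eq:cut} holds. Every point of $\Jac(\Gamma)$ has the form $\Phi(C_q-B)$.
\end{theorem}

\begin{proof}
Write $B=q+D_O$. By Lemma~\ref{lem:calib}, $f=\frac12(d\phi-O)$ is taut, $\partial f=C_q-B$, and $W(C_q-B)=\sum_i(\phi(c_i)-\phi(b_i))$. Theorem~\ref{thm:gap} gives Eq.~\eqref{eq:cut}.

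By Lemma~\ref{lem:cube}, any class can be written as $\pi h+\Lambda$ with $\|h\|_\infty\le\frac12$. Put $u=d_h(q,\cdot)$ and $O=du-2h$. By Lemma~\ref{lem:eik}, $O$ is an orientation for which all $d_h$-shortest paths from $q$ are directed. So $B=q+D_O$ is a break divisor, and the corresponding chain has $\pi f=-\frac12\pi O=\pi h$.
\end{proof}

\begin{corollary}[Cost]\label{cor:cost}
Given a real cycle $z$ on a model with $m$ edges, a break divisor $B$ with $\Phi(C_q-B)=z+\Lambda$ and a geodesic system for $C_q-B$ are obtained from at most $m/2+2$ single-source shortest-path computations.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:cube}(ii), compute $\phi$ and $u$, and decompose $f$ into paths.
\end{proof}

\subsection{Saving one geodesic: a fixed point on two circuits}

In the proof of Theorem~\ref{thm:cut}, each of $D_{d\phi}$ and $D_O$ is a divisor of $g$ points minus $q$, so their difference has size at most $g$. To reach $g-1$ we let the sources of the two orientations move separately along two different circuits.

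Call a circuit $Z$ \emph{$h$-isometric} if for all $x,y\in Z$ some $d_h$-shortest path from $x$ to $y$ lies in $Z$. The following exchange argument is familiar from minimum cycle bases \citep{Horton}.

\begin{lemma}[Two isometric circuits]\label{lem:circuits}
Let $g\ge2$ and $\|h\|_\infty<\frac12$. There are an $h$-isometric circuit $Z_1$ and a $0$-isometric circuit $Z_0$ that differ as subsets of $\Gamma$.
\end{lemma}

\begin{proof}
An \emph{excursion} from a circuit is a path that meets the circuit exactly in its two distinct ends. To show that a circuit is isometric, it suffices to replace each excursion by an arc of the circuit with the same ends and no greater cost. Doing so turns a shortest path into a shortest walk inside the circuit. That walk is a path, because all costs are positive.

Let $Z_1$ be an oriented circuit that minimizes $\ell_h$, and let $\sigma$ be an excursion from $x$ to $y$. Following the orientation of $Z_1$, let $a$ be its arc from $x$ to $y$ and $b$ its arc from $y$ to $x$. Then $\sigma$ followed by $b$ is an oriented circuit, so $\ell_h(\sigma)\ge\ell_h(a)$.

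Since $g\ge2$, there are circuits with a different underlying set. Let $Z_0$ be one of least ordinary length among them. The ends of an excursion $\sigma$ divide $Z_0$ into two arcs $a,b$. At least one of the circuits $\sigma\cup a$ and $\sigma\cup b$ differs from $Z_1$, say $\sigma\cup b$. Minimality gives $\ell(\sigma)\ge\ell(a)$.
\end{proof}

\begin{proposition}[Coupled orientations]\label{prop:fixed}
Let $g\ge2$ and $\|h\|_\infty<\frac12$. There are a $0$-eikonal function $u_0$ and an $h$-eikonal function $u_1$ on $\Gamma$ whose orientations $O_0=du_0$ and $O_1=du_1-2h$ satisfy
\[
\size(D_{O_0}-D_{O_1})\le g-1 .
\]
\end{proposition}

\noindent\textit{Proof idea.} Both divisors have degree $g-1$, so the only obstacle is their negative points, which are the sources. We confine the sources of $O_i$ to $Z_i$. Along a circuit there are as many sinks as sources, and we force each sink of $O_i$ on $Z_i$ to a point where the other orientation also gains a unit of in-degree. These units cancel in the difference and compensate for the sources. Each orientation is thus prescribed by the other, and a fixed point satisfies both prescriptions.

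\begin{proof}
Put $h_0=0$, $h_1=h$ and $d_i=d_{h_i}$. Fix a model $G=(V,E)$ that carries $h$, and take $Z_0,Z_1$ from Lemma~\ref{lem:circuits}. Let $J_i$ be the union of the closed edges of $Z_i$ that are not edges of $Z_{1-i}$. It is nonempty, since no circuit properly contains another. Put $\delta=1-2\|h\|_\infty>0$ and $K=3/\delta$.

\smallskip
\emph{Step 1: the fixed point.} For a continuous function $w$ on $\Gamma$ and $i\in\{0,1\}$, define
\begin{align}
(A_iw)(x)&=\max_{p\in J_i}\big(Kw(p)-d_i(x,p)\big),\label{eq:A}\\
(T_iw)(y)&=\min_{x\in Z_i}\big((A_iw)(x)+d_i(x,y)\big).\notag
\end{align}
Every function $T_iw$ is $2$-Lipschitz. The operator $T_i$ is $K$-Lipschitz for the supremum norm, and $T_i(w+c)=T_iw+Kc$ for constants $c$.

Fix $q\in\Gamma$. The $2$-Lipschitz functions that vanish at $q$ form a convex set, which is compact by the Arzel\`a--Ascoli theorem. The continuous map
\[
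w\longmapsto T_0T_1w-(T_0T_1w)(q)
\]
sends this set into itself. A continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point \citep{Schauder}. Let $u_0$ be one, and put $u_1=T_1u_0$. Then $u_i-T_iu_{1-i}$ is constant for both values of $i$.

Write $v_i=A_iu_{1-i}$. The triangle inequality gives
\begin{equation}\label{eq:lip}
v_i(y)-v_i(x)\le d_i(x,y)\qquad(x,y\in\Gamma).
\end{equation}
Therefore $T_iu_{1-i}=v_i$ on $Z_i$. It follows that $u_i-v_i$ is constant on $Z_i$ and that
\begin{equation}\label{eq:ext}
u_i(y)=\min_{x\in Z_i}\big(u_i(x)+d_i(x,y)\big)\qquad(y\in\Gamma).
\end{equation}

\smallskip
\emph{Step 2: $u_i$ is $h_i$-eikonal.} Let $y$ lie on a closed edge that is not an edge of $Z_i$. Every path from a point of $Z_i$ to $y$ contains a vertex of $Z_i$. By Eq.~\eqref{eq:lip}, the minimum in Eq.~\eqref{eq:ext} may therefore be taken over the finite set $V\cap Z_i$. Lemma~\ref{lem:eik} shows that $u_i$ is $h_i$-eikonal on all edges outside $Z_i$, and in particular on $J_{1-i}$.

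Thus $u_{1-i}$ is piecewise linear on $J_i$, with all slopes at least $\delta$ in absolute value. Let $N_i$ be the finite set of local maxima of the restriction of $u_{1-i}$ to $J_i$. At a point of $J_i\setminus N_i$ there is a direction within $J_i$ in which $Ku_{1-i}$ increases at rate at least $3$, while $d_i(x,\cdot)$ is $2$-Lipschitz. So for $w=u_{1-i}$ and any $x$, every maximizer in Eq.~\eqref{eq:A} lies in $N_i$.

Consequently $v_i$ is a maximum of finitely many $h_i$-eikonal functions. Hence $u_i$ is $h_i$-eikonal on $Z_i$ as well, and $O_i=du_i-2h_i$ is an orientation of $\Gamma$. Since $\|2h_i\|_\infty<1$, it points in the direction in which $u_i$ increases.

\smallskip
\emph{Step 3: the sinks along $Z_i$ lie in $N_i$.} Let $P_i$ be the set of points of $Z_i$ at which both directions along $Z_i$ are incoming for $O_i$. Let $S_i$ be the set at which both are outgoing. These points alternate around the circuit, so $|P_i|=|S_i|$.

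Let $x\in P_i$, and let $p\in N_i$ attain the maximum that defines $v_i(x)$. Then
\[
v_i(p)\ge Ku_{1-i}(p)=v_i(x)+d_i(x,p).
\]
With Eq.~\eqref{eq:lip}, and because $x,p\in Z_i$, this gives $u_i(p)-u_i(x)=d_i(x,p)$. Some $d_i$-shortest path from $x$ to $p$ lies in $Z_i$, and by Lemma~\ref{lem:eik} it is directed for $O_i$. No direction along $Z_i$ is outgoing at $x$, so this path is trivial and $x=p$. Thus $P_i\subseteq N_i$.

\smallskip
\emph{Step 4: counting in-degrees.} We claim that
\begin{equation}\label{eq:count}
D_{O_i}\ \ge\ P_i-S_i+N_{1-i}.
\end{equation}
By the definition of $N_{1-i}$, at each of its points all directions within $J_{1-i}$ are incoming for $O_i$. We compare the coefficients of a point $p$.

Suppose that $p\in Z_i$. The number of incoming directions along $Z_i$ is $1+(P_i-S_i)(p)$. If $p\in N_{1-i}$, there is at least one further incoming direction, because $J_{1-i}$ shares no edge with $Z_i$.

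Suppose that $p\notin Z_i$. By Eq.~\eqref{eq:ext} and Lemma~\ref{lem:eik}, a directed path leads from $Z_i$ to $p$, so $\indeg_{O_i}(p)\ge1$. If $p\in N_{1-i}$, then both directions of $Z_{1-i}$ at $p$ lie within $J_{1-i}$, so $\indeg_{O_i}(p)\ge2$. This proves Eq.~\eqref{eq:count}.

Since $P_{1-i}\subseteq N_{1-i}$, we can write
\[
D_{O_i}=P_0+P_1-S_i+R_i,\qquad R_i\ge0 .
\]
Taking degrees gives $\deg R_i=g-1-|P_{1-i}|=g-1-|S_{1-i}|$. Hence
\[
D_{O_0}-D_{O_1}=(R_0+S_1)-(R_1+S_0)
\]
is a difference of two effective divisors of degree $g-1$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
If $g\ge2$, every point of $\Jac(\Gamma)$ is $\Phi(\partial f)$ for a taut chain $f$ with $\size(\partial f)\le g-1$.
\end{theorem}

\begin{proof}
Let $X\subseteq\Jac(\Gamma)$ be the set of classes with this property. If $\|h\|_\infty<\frac12$, take $O_0,O_1$ from Proposition~\ref{prop:fixed} and put $f=\frac12(O_0-O_1)$. By Lemmas~\ref{lem:calib} and~\ref{lem:eik}, $f$ is taut, $\partial f=D_{O_0}-D_{O_1}$ and $\pi f=\pi h$. So $\pi h+\Lambda\in X$, and Lemma~\ref{lem:cube}(ii) shows that $X$ is dense.

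By Theorem~\ref{thm:gap}, $X$ is the image of the set of tuples $(x_i,y_i)_{i=1}^{g-1}\in\Gamma^{2g-2}$ for which $D=\sum_i(y_i-x_i)$ gives equality in Eq.~\eqref{eq:gap}. The functions $\Phi$, $|\cdot|$, $d_\Gamma$ and $M_{AG}$ are continuous, so this set of tuples is compact. Hence $X$ is closed, and $X=\Jac(\Gamma)$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

For an oriented edge $e$, let $\int_ef=\langle f,[e]\rangle$ be the signed length that $f$ runs along $e$.

\begin{theorem}[All values of $\kappa$]\label{thm:range}
Let $g\ge2$. Every graph of genus $g$ has $g/2\le\kappa(\Gamma)\le g-1$, and every integer in this interval occurs.
\end{theorem}

\noindent\textit{Proof idea.} We force many long parallel edges to carry flow in one direction. The only way back is a single short edge, which a geodesic system can use only once. Circles attached by a bridge then give the intermediate values.

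\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The map $\Gamma^{2k}\to\Jac(\Gamma)$ that sends a tuple to $\Phi(\sum_i(y_i-x_i))$ is affine on each product of edges. If $2k<g$, its image has measure zero. This gives the lower bound.

Now let $g/2\le k\le g-1$. Put $j=g-1-k\ge0$ and $b=g-2j\ge2$, so that $k=b-1+j$. Join $\rho$ to $v$ by an edge $e_0$ of length $1$ and edges $e_1,\dots,e_b$ of length $6$, all oriented towards $v$. Join $v$ by a bridge to a new vertex $v'$, and attach $2j$ circles of length $1$ at $v'$. The resulting graph $\Gamma$ has genus $b+2j=g$.

\emph{$\kappa(\Gamma)\le k$.} Group the circles into $j$ pairs. The cycle space and the lattice of $\Gamma$ are the orthogonal sums of those of $e_0\cup\dots\cup e_b$, which has genus $b$, and of the pairs, which have genus $2$. Apply Theorem~\ref{thm:upper} to each component of a class and add the resulting chains. The sum satisfies Lemma~\ref{lem:flows}(b), and its boundary has size at most $(b-1)+j=k$.

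\emph{$\kappa(\Gamma)\ge k$.} Let $h$ equal $\frac13$ on $e_1,\dots,e_b$ and around each circle, and $0$ elsewhere. Let $f$ be taut with $\Phi(\partial f)=\pi h+\Lambda$. Theorem~\ref{thm:gap} and Lemma~\ref{lem:cube}(i) give $\pi f=\pi h$. So $f$ and $h$ have the same inner product with every cycle.

Around each circle, $f$ takes integer values and has mean $\frac13$. It is therefore not constant, and the support of $\partial f$ contains a point of that circle other than $v'$.

For $1\le i\le b$ we have $\int_{e_i}f=2+\int_{e_0}f\ge1$, since $\|f\|_\infty\le1$. So $f=1$ near some interior point $p_i$ of $e_i$. Choose interior points $p_0$ of $e_0$ and $p'$ of the bridge outside the support of $\partial f$. Delete $p_0,\dots,p_b,p'$, and let $U_\rho$ and $U_v$ be the components that contain $\rho$ and $v$. The net outflow from $U_\rho$ is $\sum_{i=0}^bf(p_i)\ge b-1$. At most one unit leaves through the bridge, so the net inflow into $U_v$ is at least $b-2$. Therefore
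\[
2\size(\partial f)=\sum_p|\partial f(p)|\ \ge\ (b-1)+(b-2)+2j=2k-1,
\]
and $\size(\partial f)\ge k$.
\end{proof}

\begin{remark}
The last argument survives a small perturbation of $h$. So $k$ geodesics are needed on a nonempty open subset of the Jacobian.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Let $r=\lceil\sqrt{2g}\,\rceil\le g$. Join $\rho$ to $v$ by an edge $e_0$ of length $1$, by $r$ \emph{medium} edges of length $2$, and by $g-r$ \emph{long} edges of length $3g$, all oriented towards $v$. Let $h$ equal $\frac13$ on the long edges and $0$ elsewhere. Then $z=\pi h$ lies in the Voronoi cell by Lemma~\ref{lem:cube}(i).

Suppose that $z=\sum_{i=1}^k\pi[\gamma_i]$ with geodesics $\gamma_i$. We may assume $k<g$. Put $F_e=\sum_i\int_e[\gamma_i]$. Pairing with the cycles $[e]-[e_0]$ gives
\[
F_e=F_{e_0}\quad(e\text{ medium}),\qquad F_e=F_{e_0}+g\ge g-k>0\quad(e\text{ long}).
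\]
Any two points on medium edges are at distance at most $2$, so a geodesic spends length at most $2$ in these edges. Summing over the medium edges gives $rF_{e_0}\ge-2k$.

For a geodesic $\gamma$, let $\nu(\gamma)$ be the number of its maximal nontrivial subpaths that run forwards inside a long edge. We claim that
\begin{equation}\label{eq:nu}
\nu(\gamma)\le1-\int_{e_0}[\gamma].
\end{equation}
A long edge is not a geodesic, so each such subpath is an initial or a final piece of $\gamma$. Hence $\nu(\gamma)\le2$.
\begin{itemize}
\item If $\nu(\gamma)=0$, the claim holds because $e_0$ has length $1$.
\item If $\nu(\gamma)=1$, the rest of $\gamma$ is empty, or a geodesic starting at $v$, or a geodesic ending at $\rho$. It can run along $e_0$ only backwards, so $\int_{e_0}[\gamma]\le0$.
\item If $\nu(\gamma)=2$, the middle of $\gamma$ is a geodesic from $v$ to $\rho$. It is therefore $e_0$ reversed, and $\int_{e_0}[\gamma]=-1$.
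\end{itemize}

Since $F_e>0$ for every long edge $e$, some $\gamma_i$ runs forwards inside $e$. Summing Eq.~\eqref{eq:nu} over $i$ gives
\[
g-r\ \le\ \sum_i\nu(\gamma_i)\ \le\ k-F_{e_0}\ \le\ k+\frac{2k}{r}\ \le\ k+\sqrt{2g}.
\]
As $r<\sqrt{2g}+1$, we conclude that $k>g-2\sqrt{2g}-1$.
\end{proof}

\end{document}
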